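# The Depth-Root Law: Asymptotically Exact Query Cost of Token-Sparse Backpropagation

Claude

*Autonomous unpublished manuscript*

## Abstract

A few weighted token losses can reproduce a dense training gradient, yet their backward pass may still touch most of the network. We determine how much of that pass any algorithm can skip. We consider $T$ tokens, $L$ layers with non-expansive Jacobians, and an $r$-dimensional gradient generated by a loss signal of norm at most one. Token mixing is known and free, while each token-wise Jacobian is a black box that costs one visit. For root-mean-square error $\varepsilon\in(0,1)$, put $\rho=\min\{1,r/(\varepsilon^2T)\}$. We prove that, as $\min\{L,T\}\to\infty$, the optimal worst-case expected fraction of Jacobians visited is

$$(1-\varepsilon^2)\,\rho^{1/L}+o(1).$$

The lower bound covers all adaptive randomized algorithms and uses only hard attention and orthogonal token-wise maps. It persists under causal masking when $\rho T/L\to\infty$. A token fraction $\rho$ that suffices for one layer thus becomes $\rho^{1/L}$ at depth $L$, and layerwise importance sampling, run with a suitable probability, is asymptotically optimal.

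## 1 Introduction

Sparse supervision aims to train a language model from a small part of each response. CoRD (Anonymous, 2027) does this for on-policy distillation by selecting complementary token corrections and weighting them to reconstruct the dense mean. When the corrections span $r$ dimensions, $r$ tokens reconstruct that mean exactly.

The computational benefit is much smaller than this sparsity suggests. In CoRD's measurements, about 24% of the loss weights are nonzero, but the backward pass retains about 73% of its running time. Its authors point out that attention sends the gradient of a selected loss to earlier states. One can respond by selecting tokens again inside the network. This raises a question about all such schemes: *how sparse can the backward pass be if it must still recover the dense gradient?*

Counting the states reachable from a selected loss does not settle this question. An approximate algorithm may ignore reachable states, coordinate its choices across layers, work from both ends of the network, and accept bias. We allow all of these strategies in a black-box model with non-expansive Jacobians and obtain three results.

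- **The optimal cost, including its leading constant.** For large depth and length, the worst-case fraction of token–layer sites that must be visited is $(1-\varepsilon^2)\rho^{1/L}+o(1)$. The factor $1-\varepsilon^2$ is available trivially, by occasionally skipping the whole pass. Any further constant-fraction saving requires $\rho=e^{-\Omega(L)}$. The same law holds for causal networks when $\rho T/L\to\infty$.
- **Redundant supervision need not make backpropagation cheap.** When $L\gg\ln T$ and $T\to\infty$, there are non-causal networks in which one weighted token loss reproduces the gradient and cancellation is negligible. Even the sign of that gradient stays hidden until a $1-o(1)$ fraction of the sites has been visited.
- **The optimal cost of unbiased estimation.** Under the same asymptotic conditions as the first result, unbiased estimators need exactly the fraction $\rho^{1/L}/(1+\varepsilon^2)+o(1)$.

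The upper bound adapts a known sampling idea. The main contribution is the matching lower bound.

## 2 Related Work

**Sparse and randomized backpropagation.** Chai et al. (2025) observe that filtering output tokens leaves earlier backward computation dense. Kowsher & Chen (2026) study which token positions to backpropagate through. Unbiased schemes sample paths, activations, or attention edges (Oktay et al., 2021; Wang et al., 2024; Pankov & Harik, 2025). Bakong et al. (2026) find minimum-variance unbiased sketches for an individual vector–Jacobian product and analyze how their errors propagate. These works study particular families of estimators. We optimize over all algorithms for the whole pass.

**Forrelation.** Estimating an alternating product of known matrices and hidden diagonal matrices is the $k$-fold Forrelation problem of Aaronson & Ambainis (2015). Bravyi et al. (2021) solve it by repeated importance sampling, and Proposition 1 is a variant of their estimator. The closest lower bounds are those of Bansal & Sinha (2021) and Sherstov et al. (2021), building on Tal (2020). In our notation they give $T^{1-1/L}/\operatorname{poly}(L,\ln T)$ for $r=1$, dense signed mixing, and error $2^{-\Theta(L)}$. They therefore certify only a vanishing fraction of the $LT$ sites, at exponentially small error. For deep networks we determine the fraction itself, at every accuracy and output dimension, with mixing that only copies coordinates.

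**Proof techniques.** Our planted distribution is a vector-valued version of Tal's Gaussian construction, and we follow him in bounding its coefficients through submatrix norms. Lemma 7 extends the Fourier-growth bound of Sherstov et al., with larger logarithmic factors, to general alphabets and several budgets. Martingales were used for Fourier growth by Girish et al. (2021). Hiding a group element in a product of random elements is standard (Kilian, 1988). We use such products to spread the losses of the Fourier argument over many layers, which removes them from the leading constant.

## 3 Preliminary Study

Two simple cases indicate where the difficulty lies.

**Without mixing, sparsity passes through every layer.** If tokens never interact, one can sample a fraction $\rho$ of them and follow each through the network. The backward cost is the same fraction $\rho$, at any depth.

**With mixing, sampling losses compound.** If each layer independently retains a fraction $\varphi$ of its tokens, a path through $L$ layers survives with probability $\varphi^L$. Setting this equal to $\rho$ suggests $\varphi=\rho^{1/L}$. For scale, $0.25^{1/36}\approx0.96$ and $0.01^{1/36}\approx0.88$.

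The second calculation is only motivation, since the first case shows that coordinated choices can do far better than independent ones. A lower bound needs a network in which coordination does not help, even when the whole attention pattern is known.

## 4 Method

### 4.1 The backward-pass model

Write a vector $z\in\mathbb R^{Td}$ in token blocks $z_t\in\mathbb R^d$. Norms are Euclidean for vectors and spectral for matrices. An instance defines the gradient

$$g=\Phi D_LA_{L-1}D_{L-1}\cdots A_1D_1v,\qquad D_l=\operatorname{diag}(D_{l,1},\dots,D_{l,T}).\tag{1}$$

Layers are numbered in backward order. The vector $v$ collects the loss derivatives. The matrices $A_l$ and $D_{l,t}$ are the transposed Jacobians of token mixing and token-wise computation. The map $\Phi:\mathbb R^{Td}\to\mathbb R^r$ reads out the parameter gradient. All these objects have norm at most one, so $\|g\|\le1$.

An algorithm knows $v$, $\Phi$, and every $A_l$. A *visit* to site $(l,t)$ reveals the whole matrix $D_{l,t}$, and all other computation is free. Let $Q=Q(T,L,r,\varepsilon)$ be the infimum of the worst-case expected number of visits, over randomized algorithms satisfying

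$$\mathbb E\|\widehat g-g\|^2\le\varepsilon^2$$

on every instance of every width $d$.

An instance is *causal* if each $A_l$ sends signal from a token only to itself or earlier tokens. Let $Q_{\rm causal}$ be the cost for this class. In a *routing instance*, each token is divided into equal slots and every $D_{l,t}$ is orthogonal. Each $A_l$ moves some slots to distinct destination slots and erases the rest. Such an $A_l$ is the backward map of multi-head hard attention with a position-determined pattern, using one head per pair of slot indices.

Every instance is a distillation problem. Take a parameter $\vartheta\in\mathbb R^r$ and final hidden states $X=D_1^\top A_1^\top\cdots D_L^\top\Phi^\top\vartheta$. On a two-word vocabulary, give the student log-odds $\langle v_t,X_t\rangle$ and the teacher log-odds $-4$. At $\vartheta=0$, each reverse-KL loss has derivative one in the student log-odds, so the summed loss has gradient (1). The activations and scores at this point reveal nothing about the hidden blocks. The token gradients lie in $\mathbb R^r$, so at most $r$ weighted token losses reproduce $g$.

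### 4.2 Sampling tokens at every layer

Fix $\varphi\in(0,1)$. Given the current input $z$ to layer $l$, output zero if $z=0$. Otherwise set

$$\tau=\Big(\frac1\varphi-1\Big)\frac{\|z\|^2}{T},\qquad p_t=\frac{\|z_t\|^2}{\|z_t\|^2+\tau}.$$

Independently for each token, set $\widetilde z_t=z_t/p_t$ with probability $p_t$ and $\widetilde z_t=0$ otherwise. Continue the backward pass from $\widetilde z$, visiting only its nonzero blocks.

**Proposition 1 (Layerwise sampling).** *This estimator is unbiased, makes at most $\varphi LT$ visits in expectation, and satisfies*

$$\mathbb E\|\widehat g-g\|^2\le\frac rT\big(\varphi^{-L}-1\big).$$

*Proof.* Concavity of $x\mapsto x/(x+\tau)$ gives $\sum_tp_t\le\varphi T$. Conditionally on $z$, the errors $\widetilde z_t-z_t$ are independent and centered, each with second moment at most $\tau$. Hence $\mathbb E[\|\widetilde z\|^2\mid z]\le\|z\|^2/\varphi$, and the input $z^{(l)}$ to layer $l$ has second moment at most $\varphi^{1-l}$.

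Let $W_l=\Phi D_LA_{L-1}\cdots D_l$, so that $\|W_l\|_F^2\le r$. Then $\widehat g-g=\sum_lW_l(\widetilde z^{(l)}-z^{(l)})$ is a sum of martingale differences. Each has conditional second moment at most $r\tau$, with that layer's $\tau$. The total is at most $(r/T)(\varphi^{-1}-1)\sum_{l=1}^L\varphi^{1-l}$, as claimed. □

The estimator needs only one vector–Jacobian product per visit.

### 4.3 The depth-root law

Throughout, $r\ge1$, $0<\varepsilon<1$, and

$$\rho=\min\Big\{1,\frac r{\varepsilon^2T}\Big\},\qquad\Lambda=\ln\frac1\rho .$$

The letter $C$ and all implicit constants are absolute.

**Theorem 2 (Depth-root law).** *As $\min\{L,T\}\to\infty$, uniformly in $r$ and $\varepsilon$,*

$$\frac Q{LT}=(1-\varepsilon^2)\rho^{1/L}+o(1).$$

*The same formula holds for $Q_{\rm causal}$ if also $\rho T/L\to\infty$. Both lower bounds hold on routing instances.*

The quantitative version gives the leading constant even in a range where $\rho^{1/L}\to0$.

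**Theorem 3 (Relative form).** *Suppose $\Lambda\ge C$ and $L\ge\Lambda^{5/6}$, and put $\Delta=\Lambda^{-1/5}(1+\Lambda/L)\ln\Lambda$. Then*

$$\left|\frac{Q}{\rho^{1/L}LT}-(1-\varepsilon^2)\right|\le C\Delta,\qquad
\left|\frac{Q_{\rm causal}}{\rho^{1/L}LT}-(1-\varepsilon^2)\right|\le C\Delta+C\sqrt{\frac L{\rho T}}.$$

*The lower bounds hold on routing instances of width $\exp(O(\Lambda^{4/5}))$.*

Under these hypotheses, $\Delta\le2\Lambda^{-1/30}\ln\Lambda$.

*Proof sketch.* We first hide a sign in a chain of $k$ stages, each consisting of $N$ random rotations. The chain transmits almost all of its signal. Its sign nevertheless stays hidden while the product of the fractions read in the stages is sufficiently far below $1/N$. This step loses a factor $\exp(O(k^2\ln\ln N))$.

We then write each rotation as a product of many random factors and route these factors through different tokens. An algorithm that visits a fraction $\varphi$ of the sites in $w$ consecutive layers learns only about a fraction $\varphi^w$ of the rotations. The earlier loss now enters through its $L$-th root, which tends to one. Independent copies give the dependence on $r$ and $\varepsilon$, and staggering the copies gives causality. Appendix A contains the full proof. □

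## 5 Consequences

We ask whether favorable correction geometry avoids the bound (**RQ1**) and what unbiasedness costs (**RQ2**).

### 5.1 RQ1: Redundancy and cancellation

Let $g_t$ be the gradient of token $t$'s loss, obtained from (1) by keeping only block $t$ of $v$. In analogy with CoRD, measure cancellation by $\chi=1-\|g\|/\sum_t\|g_t\|$.

**Corollary 4 (A hidden descent direction).** *Let $T\to\infty$ with $L\ge(\ln T)^{5/6}$, and fix $\delta>0$. There are distributions on non-causal routing instances with $r=1$ such that $|g|\to1$ and $\chi\to0$ in probability, and one weighted token loss reproduces $g$ exactly. Every algorithm making at most $(1-\delta)T^{-1/L}LT$ visits identifies the sign of $g$ with probability at most $1/2+o(1)$.*

*Proof.* Apply Proposition 11 with $B=T$ and $\Lambda=\ln T$. Cauchy–Schwarz gives $\sum_t|g_t|\le1$, so $\chi\le1-|g|$. The $g_t$ are scalars, so any nonzero one can be rescaled to equal $g$. □

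**Takeaway (RQ1).** Low rank and weak cancellation of token gradients do not by themselves guarantee a cheap backward pass.

### 5.2 RQ2: Unbiased estimation

**Corollary 5 (Unbiased law).** *Under the hypotheses of Theorem 2, the optimal fraction of sites for unbiased estimators with variance at most $\varepsilon^2$ is $\rho^{1/L}/(1+\varepsilon^2)+o(1)$.*

*Proof.* Dividing such an estimator by $1+\varepsilon^2$ gives mean-square error at most $\varepsilon^2/(1+\varepsilon^2)$. Theorem 2 at this accuracy gives the lower bound.

For the upper bound, Proposition 1 or the dense pass achieves variance at most $\varepsilon^2/L$ with fraction $\min\{1,L\rho\}^{1/L}=\rho^{1/L}+o(1)$. Run this estimator with probability $\pi=(1+\varepsilon^2/L)/(1+\varepsilon^2)$ and divide its output by $\pi$. Otherwise return zero. The result is unbiased, with variance at most $(1+\varepsilon^2/L)/\pi-1=\varepsilon^2$. □

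**Takeaway (RQ2).** When $L\gg\ln(1/\rho)$, no unbiased scheme has a better leading worst-case cost than randomly skipping the entire backward pass.

## 6 Conclusion

In the black-box model, depth turns a token fraction $\rho$ into a backward fraction $\rho^{1/L}$. Adaptivity and knowledge of the attention pattern cannot improve this law.

The result is asymptotic and worst-case, and its error term decays slowly. It does not predict timings for a particular trained model. Better guarantees must use structure outside the model, such as cheap approximations of unvisited Jacobians or small residual branches. The sharp constant at fixed depth, and the causal cost when $\rho T=O(L)$, are not determined here.

## A Proofs

### A.1 Setup and standard tools

The *view* of an algorithm consists of its public input, its random bits, and the answers it receives. We use three known tools.

**Square-function inequality** (Burkholder, 1988). For real martingale differences $X_n$ and $p\ge2$,

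$$\Big\|\sum_nX_n\Big\|_p\le(p-1)\Big\|\Big(\sum_nX_n^2\Big)^{1/2}\Big\|_p.$$

**Restricted Rademacher sums** (Rudelson & Vershynin, 2006, Lemma 3.5). Let $x_1,\dots,x_N\in[-1,1]^N$, let $x_{i,S}$ denote restriction to $S$, and let $\sigma_i$ be independent uniform signs. For $2\le s\le N$,

$$\mathbb E\max_{|S|\le s}\Big\|\sum_i\sigma_ix_{i,S}x_{i,S}^\top\Big\|\le C\sqrt s\,(\ln N)^2\max_{|S|\le s}\Big\|\sum_ix_{i,S}x_{i,S}^\top\Big\|^{1/2}.$$

**Gaussian calculus** (Janson, 1997). Densities and function norms below are relative to standard Gaussian measure. The noise operator $\mathsf O_\tau$ maps the law of $X$ to that of $\tau X+\sqrt{1-\tau^2}\,\zeta$, for an independent standard Gaussian $\zeta$. It is self-adjoint and multiplies the $n$-th Hermite chaos by $\tau^n$. An orthogonal change of variables acts on that chaos by its $n$-th tensor power. By Mehler's formula, the density of $\mathcal N(\tau z,(1-\tau^2)I_b)$ has squared $L^2$ norm

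$$(1-\tau^4)^{-b/2}\exp\big(\tau^2\|z\|^2/(1+\tau^2)\big).\tag{2}$$

**Lemma 6 (A spreading matrix).** *Let $N\ge8$ be a power of two and $H$ the orthogonal Walsh–Hadamard matrix of order $N$. For some signs $\sigma$, the matrix $U=H\operatorname{diag}(\sigma)H$ satisfies*

$$\|U_{S'S}\|^2\le C(\ln N)^6\,\frac{\max\{|S|,|S'|\}}N\qquad\text{for all }S,S'\subseteq[N].$$

*Proof.* Applying the Rademacher bound to the rows of $\sqrt N H$ gives

$$\mathbb E\,\sqrt{N/s}\max_{|S|\le s}\|U_{SS}\|\le C(\ln N)^2.$$

Sum over $s=2,4,\dots,N$ and choose signs for which the sum is at most its mean. Finally, $U_{S'S}$ is a submatrix of the principal submatrix on $S\cup S'$. □

### A.2 Sums over adaptively read variables

For tuples of sets $S=(S_1,\dots,S_k)$ and $O=(O_1,\dots,O_k)$, inclusion is coordinatewise.

**Lemma 7 (Adaptive sums).** *Let $R_{j,i}$, for $j\in[k]$ and $i\in[N]$, be independent, with $N\ge8$. A deterministic adaptive procedure reads a set $O_j$ of at most $m_j$ variables in row $j$. Fix integers $s_j\ge0$. For each $S$ with $|S_j|=s_j$, let $F_S$ depend only on the variables in $S$, have mean zero in each of them, and satisfy $|F_S|\le1$. With $p=2\ln N$ and $\kappa=ekp^2$,*

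$$\Big\|\sum_{S\subseteq O}F_S\Big\|_p^2\le\prod_{j=1}^k\kappa^{s_j}\binom{m_j}{s_j}.$$

*Proof.* We induct on $\sum_js_j$, the case zero being immediate. As variables are read, the sum evolves as a martingale starting at zero. Let $X_{j,n}$ be its increment at the $(n+1)$-st read in row $j$, or zero if that read never occurs. Rows with $s_j=0$ contribute nothing. The square-function inequality and the triangle inequality in $L^{p/2}$ give

$$\Big\|\sum_{S\subseteq O}F_S\Big\|_p^2\le p^2\sum_{j:s_j\ge1}\sum_{n=0}^{m_j-1}\|X_{j,n}\|_p^2.$$

Fix $(j,n)$, and stop the procedure just before that read or at termination. Its read sets $O'$ obey the same budgets, with $m_j$ replaced by $n$. For a fixed index $i$ and value $\omega$, define

$$Y_{i,\omega}=\sum_{S'\subseteq O'}F_{S'\cup\{(j,i)\}}(R_{S'},\omega).$$

Here $S'$ has size $s_j-1$ in row $j$ and the original sizes elsewhere, and terms with $i\in S'_j$ are set to zero. The induction hypothesis applies to each $Y_{i,\omega}$.

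Given the past, a newly read variable has its original distribution. Therefore $\mathbb E|X_{j,n}|^p\le\sum_i\mathbb E_\omega\mathbb E|Y_{i,\omega}|^p$, where $\omega$ is an independent copy of $R_{j,i}$. Since $N^{2/p}=e$,

$$\|X_{j,n}\|_p^2\le e\,\kappa^{s_1+\dots+s_k-1}\binom n{s_j-1}\prod_{j'\ne j}\binom{m_{j'}}{s_{j'}}.$$

The identity $\sum_{n<m_j}\binom n{s_j-1}=\binom{m_j}{s_j}$ and a sum over at most $k$ rows finish the induction. □

### A.3 A chain that transmits and hides a sign

Fix integers $k,b\ge2$, take $N$ and $U$ from Lemma 6, and put $c=1-1/b$. Regard $\mathbb R^{Nb}$ as $N$ *lanes* of dimension $b$, and write $U$ also for $U\otimes I_b$.

Draw the following independently:

- Haar-distributed matrices $R_{j,i}\in O(b)$, which we call rotations;
- standard Gaussian vectors $x_1,\zeta_1,\dots,\zeta_{k-1}\in\mathbb R^{Nb}$;
- radii $\xi_{j,i}$, each distributed as the norm of a standard Gaussian in $\mathbb R^b$;
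- a uniform sign $\theta$.

Define

$$y_{j,i}=\xi_{j,i}R_{j,i}\frac{x_{j,i}}{\|x_{j,i}\|},\qquad x_{j+1}=c^2Uy_j+\sqrt{1-c^4}\,\zeta_j.\tag{3}$$

Each $x_j$ and $y_j$ is standard Gaussian. Moreover, $y_j$ is independent of $x_j$ and of all earlier stages. Set

$$R_j=\operatorname{diag}_i(R_{j,i}),\quad M=R_kU\cdots UR_1,\quad v=\frac{x_1}{\|x_1\|},\quad u=\theta\frac{y_k}{\|y_k\|}.$$

Then $\langle u,Mv\rangle=\theta\alpha$, where $\alpha\in[-1,1]$ is independent of $\theta$.

**Lemma 8 (Transmission).** $\mathbb E(1-\alpha)^2\le18k/\sqrt b$.

*Proof.* The norm of a standard Gaussian has variance at most one, so $\mathbb E\|y_j-R_jx_j\|^2\le2N$. Also $\mathbb E\|x_{j+1}-Uy_j\|^2=2(1-c^2)Nb\le4N$. Telescoping gives $(\mathbb E\|y_k-Mx_1\|^2)^{1/2}\le4k\sqrt N$. Next,

$$1-\alpha\le\Big\|\frac{y_k}{\|y_k\|}-Mv\Big\|\le\frac{2\|y_k-Mx_1\|}{\|x_1\|}.$$

Cauchy–Schwarz and $\mathbb E\|x_1\|^{-2}=1/(Nb-2)$ give $\mathbb E(1-\alpha)\le9k/\sqrt b$. Finally, use $0\le1-\alpha\le2$. □

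Put $\Gamma=C_0(kb\ln N)^6$ for a sufficiently large absolute constant $C_0$.

**Lemma 9 (Hidden sign).** *An algorithm receives $(x_1,\theta y_k)$ and adaptively reads $n_j$ rotations in stage $j$. Suppose every execution satisfies*

$$N\prod_{j=1}^k\frac{\max\{1,n_j\}}N\le\Gamma^{-15k^2}.\tag{4}$$

*Then its views under $\theta=1$ and $\theta=-1$ have total variation distance at most $\Gamma^{-k}$.*

The counts may be unequal and chosen adaptively, and some stages may be read completely. This generality is needed for the sharp constant.

*Proof.* **Step 1: fixed budgets.** Fix the random bits. Round each $\max\{1,n_j\}$ up to a power of two $m_j$. There are at most $\Gamma^k$ resulting profiles $m$, and each satisfies

$$N\prod_j(m_j/N)\le2^k\Gamma^{-15k^2}.$$

For a fixed profile, stop the algorithm before it exceeds any budget $m_j$. This leaves executions with that profile unchanged. Summing over profiles, it suffices to prove distance at most $\Gamma^{-2k}$ for an algorithm with fixed budgets $m$.

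Call stage $j$ *light* if $m_j/N\le\Gamma^{-10k}$. The product bound forces at least one light stage. Let $j_-$ and $j_+$ be the first and last light stages, and put $a_j=\Gamma^2m_j/N\le\Gamma^2$. The stages outside $[j_-,j_+]$ are not light, so

$$N\prod_{j=j_-}^{j_+}a_j\le2^k\Gamma^{-5k^2+2k}\le\Gamma^{-6k}.\tag{5}$$

Since $Na_j\ge1$, we have $j_-<j_+$.

Define a reference experiment by replacing the rotations shown to the algorithm in stages $j_-,\dots,j_+$ with fresh independent Haar matrices. In this experiment the view is independent of $\theta$. Indeed, $y_{j_+}$ is symmetric and independent of $x_1$ and of the retained rotations. Negating it and all later noise vectors negates $y_k$. It therefore suffices to show, for each $\theta$, that the true and reference views have distance at most $\Gamma^{-2k}/2$.

Condition on $\theta$, $x_{j_-}$, $y_{j_+}$, and all variables before and after this part of the chain. Relabel its stages as $1,\dots,k'$, where $2\le k'\le k$. Both end stages are light.

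**Step 2: the likelihood ratio.** Let $\mathsf J_R$ be the action on densities of the Markov kernel $x\mapsto\xi Rx/\|x\|$, and let $\mathsf E$ be projection onto constants. The kernel preserves Gaussian measure, so $\mathsf J_R$ is an $L^2$ contraction with $\mathsf J_R\mathsf E=\mathsf E\mathsf J_R=\mathsf E$. Its Haar average is $\mathsf E$. Thus

$$\mathsf O_c\mathsf J_R\mathsf O_c=\mathsf E+\mathsf K_R,$$

where $\mathsf K_R=(I-\mathsf E)\mathsf K_R(I-\mathsf E)$ has norm at most $c$ and Haar average zero.

For $S\subseteq[N]$, define

$$\Pi_S=\bigotimes_{i\in S}(I-\mathsf E)\otimes\bigotimes_{i\notin S}\mathsf E,\qquad
\mathsf K_{j,S}=\bigotimes_{i\in S}\mathsf K_{R_{j,i}}\otimes\bigotimes_{i\notin S}\mathsf E.$$

The $\Pi_S$ are mutually orthogonal projections summing to the identity. We have $\mathsf K_{j,S}=\Pi_S\mathsf K_{j,S}\Pi_S$ and $\|\mathsf K_{j,S}\|\le c^{|S|}$. Put $\mathsf K_j=\sum_S\mathsf K_{j,S}$, and let $\mathsf V\phi=\phi\circ U^\top$.

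Let $f_i$ be the density of $c\xi e+\sqrt{1-c^2}\,\zeta$ for the unit vector $e=R_{1,i}x_{1,i}/\|x_{1,i}\|$. Define $f_i'$ in the same way with $e=R_{k',i}^\top y_{k',i}/\|y_{k',i}\|$. Both functions have Gaussian mean one and average to one over their rotation. Set $f=\bigotimes_if_i$ and $f'=\bigotimes_if_i'$.

The transition from $y_j$ to $x_{j+1}$ is $\mathsf O_c\mathsf V\mathsf O_c$, and $\mathsf J_R^*=\mathsf J_{R^\top}$. Given $x_1$ and the rotations, the density of $y_{k'}$ is therefore

$$Z=\langle f',\mathsf V\mathsf K_{k'-1}\mathsf V\cdots\mathsf K_2\mathsf Vf\rangle.$$

Its Haar average is one. By the Markov property and Bayes' rule, $Z$ is also the conditional density of these rotations relative to product Haar measure.

Averaging out the unread rotations gives the likelihood ratio of a view with read sets $O$:

$$Z_O=\sum_{S\subseteq O}F_S,\qquad
F_S=\langle\Pi_{S_{k'}}f',\mathsf V\mathsf K_{k'-1,S_{k'-1}}\cdots\mathsf K_{2,S_2}\mathsf V\Pi_{S_1}f\rangle.\tag{6}$$

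Each $F_S$ depends only on the rotations in $S$ and has mean zero in each. The term with all sets empty equals one. Every other term containing an empty set vanishes, because $\mathsf V$ preserves constants and their orthogonal complement.

**Step 3: truncation.** By (2), Minkowski's inequality, and the moment generating function of $\xi^2$, the density of $\tau\xi e+\sqrt{1-\tau^2}\,\zeta$ has norm at most

$$\Big(\frac{1+\tau^2}{1-\tau^2}\Big)^{b/4}.$$

With $\tau_0=b^{-1/2}$, it follows that

$$\|f_i\|,\|f_i'\|\le e^{b^2},\qquad\|\mathsf O_{\tau_0}(f_i-1)\|,\|\mathsf O_{\tau_0}(f_i'-1)\|\le2.\tag{7}$$

Let $\bar s=\lfloor N\Gamma^{-9k}\rfloor$, and let $Z_O'$ retain the terms of (6) with all $|S_j|\le\bar s$. Put $Y=N\Gamma^{-10k}$. Lightness gives $1\le m_1,m_{k'}\le Y$, while $\bar s\ge Y\Gamma^k/2$. The end stages are therefore unaffected by truncation.

At an interior stage, the sum of $\mathsf K_{j,S_j}$ over $S_j\subseteq O_j$ is a contraction, as is its truncation. Their difference has norm at most $c^{\bar s}$, because the summands act on orthogonal subspaces. Telescoping and (7) give

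$$|Z_O-Z_O'|\le k\exp\big(-\bar s/b+2b^2Y\big)\le ke^{-\Gamma}\le\tfrac12\Gamma^{-2k}.\tag{8}$$

**Step 4: individual coefficients.** Take $\phi$ in the range of $\Pi_S$ and $\psi$ in the range of $\Pi_{S'}$, with $1\le s=\max\{|S|,|S'|\}\le\bar s$. Their Hermite degrees are at least $|S|$ and $|S'|$, respectively. Lemma 6 gives $b^2\|U_{S'S}\|^2\le\Gamma s/(eN)\le1$. Decomposing into chaoses,

$$|\langle\psi,\mathsf V\phi\rangle|\le\sum_{n\ge s}\|U_{S'S}\|^n\|\psi_n\|\|\phi_n\|
\le\big(b\|U_{S'S}\|\big)^s\|\mathsf O_{\tau_0}\psi\|\|\mathsf O_{\tau_0}\phi\|.$$

The squared prefactor is at most $(\Gamma/N)^ss!$. Apply this bound between consecutive stages, using (7) at the ends and $\|\mathsf O_{\tau_0}\|\le1$ elsewhere. For $s_j=|S_j|\in[1,\bar s]$ and $\hat s_j=\max\{s_j,s_{j+1}\}$, we obtain

$$|F_S|^2\le4^{s_1+s_{k'}}\prod_{j<k'}(\Gamma/N)^{\hat s_j}\hat s_j!\tag{9}$$

for all values of the rotations.

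**Step 5: summation.** Let $\mathbb E_0$ denote expectation in the reference experiment. Lemma 7, (9), and $4\kappa\le\Gamma$ give

$$\mathbb E_0|Z_O'-1|\le\sum_{s\in[\bar s]^{k'}}\sqrt{W(s)},\qquad
W(s)=\prod_j\frac{(\Gamma m_j)^{s_j}}{s_j!}\prod_{j<k'}\Big(\frac\Gamma N\Big)^{\hat s_j}\hat s_j!.$$

For $1\le n\le\max_js_j$, let $J_n=\{j:s_j\ge n\}$. Let $e_n$ count the edges of the path $1,\dots,k'$ that meet $J_n$. Expanding the factorials gives $W(s)=\prod_nW_n$, where

$$W_n=\Big(\frac{\Gamma n}N\Big)^{e_n-|J_n|}\prod_{j\in J_n}a_j.$$

Here $\Gamma n/N\le\Gamma^{1-9k}$. There are three cases.

- If $J_n$ is the whole path, then $e_n=|J_n|-1$, and (5) gives $W_n\le\Gamma^{-6k}$.
- If $J_n$ is a proper subset containing an end stage, then $e_n\ge|J_n|$. Lightness gives $W_n\le\Gamma^{2k-10k}$.
- If $J_n$ contains neither end stage, then $e_n\ge|J_n|+1$, so $W_n\le\Gamma^{2k+1-9k}$.

Thus $W_n\le\Gamma^{-6k}$ in every case. At most $n^k\le2^{kn}$ vectors $s$ have maximum $n$, so

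$$\mathbb E_0|Z_O'-1|\le\sum_{n\ge1}\big(2^k\Gamma^{-3k}\big)^n\le\tfrac12\Gamma^{-2k}.$$

Together with (8), this gives $\mathbb E_0|Z_O-1|\le\Gamma^{-2k}$. The total variation distance from the reference view is half this expectation, as required in Step 1. □

### A.4 Spreading the chain across layers

Let $\Lambda$ be sufficiently large, let $L\ge\Lambda^{5/6}$, and let $B$ be an integer with $e^\Lambda/2\le B\le\Lambda e^\Lambda$. Choose

$$k=\lceil\Lambda^{2/5}\rceil,\qquad b=\lceil\Lambda^2\rceil,\qquad h=2^{\lceil\Lambda^{4/5}\rceil},\qquad q=\lceil L/\Lambda^2\rceil,$$

and let $N$ be the power of two in $(Bh/2,Bh]$.

**Lemma 10 (Placement).** *For every integer $1\le w\le\Lambda^2$, there are maps $\pi_1,\dots,\pi_w:[N]\to[B]$, with all fibers of size at most $3h$, such that for all $X_1,\dots,X_w\subseteq[B]$,*

$$\#\{i:\pi_l(i)\in X_l\text{ for every }l\}\le2N\prod_{l=1}^w\frac{|X_l|}B+wB.$$

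*Proof.* Choose all values independently and uniformly. A binomial variable $X$ with mean $\mu$ satisfies $\mathbb Ee^X\le e^{(e-1)\mu}$, so $\Pr(X\ge2\mu+x)\le e^{-x}$. A union bound shows that one of the required properties fails with probability at most $2^{wB}e^{-wB}+wBe^{-h}<1$. □

**Proposition 11 (One hard chain).** *With these parameters and $\Delta$ as in Theorem 3, there is a distribution on routing instances with $B$ tokens, depth $L$, width $3hb$, and $r=1$, with the following properties.*

1. *The gradient is $\theta\alpha$, where $\theta$ is a uniform sign independent of $\alpha$, and $\mathbb E(1-\alpha)^2\le\Lambda^{-2/5}$.*
2. *For some $Q_*\ge(1-C\Delta)e^{-\Lambda/L}LB$, every algorithm making at most $Q_*$ visits has views within total variation distance $1/\Lambda$ under the two signs.*

*Proof.* **Construction.** Give each token $3h$ slots of dimension $b$. At every layer, each lane occupies its own slot, and the mixing map carries it to its slot at the next layer. Unused slots have identity blocks.

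We first implement $U$. The Hadamard matrix is a product of $\lceil\log_2N/\log_2h\rceil$ orthogonal matrices, each acting on at most $\log_2h$ bits of the lane index. Each factor is block diagonal for a partition into $N/h\le B$ groups of $h$ lanes. Placing each group on one token implements that factor in one layer. The signs in $U$ can be absorbed into a factor. All $k-1$ copies of $U$ therefore use $L_{\rm mix}=O(\Lambda^{3/5})$ layers with fixed blocks.

Put $w=\lfloor(L-L_{\rm mix})/(kq)\rfloor$, so that $1\le w\le\Lambda^2$. Generate each $R_{j,i}$ as a product of $wq$ independent Haar matrices, its *shares*. Implement stage $j$ by $wq$ layers that apply these shares in order. Place the lanes according to $\pi_1,\dots,\pi_w$, using each map for $q$ layers. Fill any remaining layers with identities.

With seed $v$ and read-out $u^\top$, the gradient is $\langle u,Mv\rangle$. Lemma 8 gives the first property, since $18k/\sqrt b=O(\Lambda^{-3/5})$.

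**Reduction to reading rotations.** Condition on the product of some Haar shares and on any shares already revealed. If at least two remain unrevealed, each of them is still Haar distributed. A simulator can therefore answer with fresh Haar matrices until the last share of $R_{j,i}$ is requested. It then reads $R_{j,i}$ and solves for that share. This reproduces the view exactly, and the number $n_j$ of rotations read is the number of lanes whose shares in stage $j$ have all been seen.

Let $\varphi_j$ be the fraction of the $wqB$ sites visited in stage $j$. Let $X_l$ contain the tokens visited in all $q$ layers of that stage that use $\pi_l$. Then $\sum_l|X_l|\le\varphi_jwB$. Lemma 10 and the arithmetic–geometric mean inequality give

$$\frac{\max\{1,n_j\}}N\le2\varphi_j^w+\frac{2w}h\le4\max\Big\{\varphi_j^w,\frac wh\Big\}.\tag{10}$$

Define

$$\Lambda_*=\ln\big(4^kN\Gamma^{15k^2}\big),\qquad k_0=\Big\lceil\frac{\Lambda_*}{\ln(h/w)}\Big\rceil,\qquad L_*=w(k-k_0),\qquad Q_*=qL_*Be^{-\Lambda_*/L_*}.$$

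Our parameters give $\Lambda_*=\Lambda+O(\Lambda^{4/5}\ln\Lambda)$ and $k_0=O(\Lambda^{1/5})<k$. We claim that every execution with at most $Q_*$ visits satisfies

$$\prod_j\max\{\varphi_j^w,w/h\}\le e^{-\Lambda_*}.\tag{11}$$

Every factor is at most one. If at least $k_0$ stages have $\varphi_j^w\le w/h$, those stages alone prove (11). Otherwise, choose $k-k_0$ stages with $\varphi_j^w>w/h$. Their average $\varphi_j$ is at most $Q_*/(qL_*B)=e^{-\Lambda_*/L_*}$. The arithmetic–geometric mean inequality bounds the product of their factors by $e^{-\Lambda_*}$, proving the claim.

Equations (10) and (11) imply (4). Lemma 9 then gives distance at most $\Gamma^{-k}\le1/\Lambda$.

**Size of the budget.** Since $L\ge\Lambda^{5/6}$,

$$qL_*\ge(1-k_0/k)(L-L_{\rm mix}-kq)\ge\big(1-O(\Lambda^{-1/5})\big)L.$$

If $q=1$, then $\Lambda_*/L_*\le\Lambda/L+O(\Delta)$. If $q>1$, then $L_*\ge\Lambda^2/3$, so $\Lambda_*/L_*=O(1/\Lambda)$. In both cases, $Q_*\ge(1-C\Delta)e^{-\Lambda/L}LB$. □

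### A.5 Proof of the depth-root law

*Proof of Theorem 3.* **Upper bound.** Put $\eta=\Lambda^{-1/5}$ and choose $\varphi^L=\rho/\eta<1$. Proposition 1 gives variance at most $\eta\varepsilon^2$. Return zero with probability $(1-\eta)\varepsilon^2$, and otherwise run that estimator. The mean-square error is at most $\varepsilon^2$. The expected cost is at most

$$(1-\varepsilon^2+\eta)\,\eta^{-1/L}\rho^{1/L}LT\le(1-\varepsilon^2+C\Delta)\rho^{1/L}LT.$$

This also bounds $Q_{\rm causal}$.

**Lower bound: the instance.** Take $\eta=\Lambda^{-1/5}$ in the unrestricted case, and $\eta=\max\{\Lambda^{-1/5},\sqrt{L/(\rho T)}\}$ in the causal case. We may assume $\eta\le1/5$, since otherwise the lower bound is vacuous for large $C$. Set

$$n=\max\{1,\lfloor\eta/\varepsilon^2\rfloor\},\qquad K=rn.$$

Then $\eta\rho T/2\le K\le\rho T$ and $n\varepsilon^2\le\max\{\varepsilon^2,\eta\}$. We use $K$ independent chains from Proposition 11.

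In the unrestricted case, place them on disjoint blocks of $B=\lfloor T/K\rfloor$ tokens. In the causal case, use consecutive blocks of size $B=\lfloor T/(K+L)\rfloor$, and place layer $l$ of chain $\nu$ on block $\nu+L-l$. Different chains then occupy different sites, and every backward step moves to an earlier block. Here $L/K\le2\eta$. In both cases,

$$e^\Lambda/2\le B\le\Lambda e^\Lambda,\qquad KB\ge(1-3\eta)T.$$

All unused sites have identity blocks.

Scale each chain's seed by $K^{-1/2}$. Divide the chains into $r$ groups $G_1,\dots,G_r$ of size $n$. Let row $i$ of $\Phi$ be $n^{-1/2}$ times the sum of the read-outs in $G_i$. The seed has norm one and $\Phi$ has orthonormal rows, so this is a valid instance. Coordinate $i$ of its gradient is

$$g^{(i)}=\frac1{n\sqrt r}\sum_{\nu\in G_i}\theta_\nu\alpha_\nu.$$

Let $g_*$ be the same vector with every $\alpha_\nu$ replaced by one. Independence of the signs gives $\mathbb E\|g-g_*\|^2\le\eta^2/n$. Any valid algorithm therefore satisfies

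$$n\,\mathbb E\|\widehat g-g_*\|^2\le(\varepsilon\sqrt n+\eta)^2\le\varepsilon^2+4\eta.\tag{12}$$

**Lower bound: the number of visits.** Let $\mu_\nu$ be the conditional mean of $\theta_\nu$ given the final view. The chains are independent given their public data, and each visit concerns at most one chain. They therefore remain conditionally independent given the view. Since the conditional mean minimizes squared error,

$$n\,\mathbb E\|\widehat g-g_*\|^2\ge\frac1K\sum_\nu\mathbb E(1-\mu_\nu^2).\tag{13}$$

Let $\mathcal E_\nu$ be the event that chain $\nu$ receives at most $Q_*$ visits. An algorithm for this chain can simulate all the other chains and stop before exceeding $Q_*$ visits. It can thereby compute $\operatorname{sign}(\mu_\nu)\mathbf1_{\mathcal E_\nu}$. Proposition 11 gives

$$\mathbb E\big[|\mu_\nu|\mathbf1_{\mathcal E_\nu}\big]=\mathbb E\big[\theta_\nu\operatorname{sign}(\mu_\nu)\mathbf1_{\mathcal E_\nu}\big]\le1/\Lambda\le\eta.$$

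Hence $\mathbb E(1-\mu_\nu^2)\ge\Pr(\mathcal E_\nu)-\eta$. Combining this with (12) and (13) gives

$$\frac1K\sum_\nu\Pr(\mathcal E_\nu)\le\varepsilon^2+5\eta.$$

The expected number of visits, averaged over the instance, is thus at least

$$\max\{0,1-\varepsilon^2-5\eta\}\,KQ_*\ge\big(1-\varepsilon^2-C(\Delta+\eta)\big)\rho^{1/L}LT.$$

The worst-case expected cost is at least this average. The width is $3hb=\exp(O(\Lambda^{4/5}))$. □

*Proof of Theorem 2.* Fix a large constant $\Lambda_0$. There are three cases.

If $\Lambda\ge\Lambda_0$ and $L\ge\Lambda^{5/6}$, Theorem 3 bounds the error by $O(\Lambda^{-1/30}\ln\Lambda)$, with an additional $o(1)$ in the causal case.

If $\Lambda\ge\Lambda_0$ and $L<\Lambda^{5/6}$, apply Proposition 1 with $\varphi=\rho^{1/L}$. Both $Q/(LT)$ and the claimed main term lie between zero and $\exp(-\Lambda_0^{1/6})$.

If $\Lambda<\Lambda_0$, then $\rho^{1/L}=1-o(1)$. Running the dense pass with probability $1-\varepsilon^2$ gives the upper bound. For the lower bound, take $T>e^{\Lambda_0}$ and set

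$$\varepsilon'^2=\max\{\varepsilon^2,e^{\Lambda_0}/T\},\qquad r'=\lfloor\varepsilon'^2Te^{-\Lambda_0}\rfloor.$$

Then $1\le r'\le r$ and $\varepsilon^2\le\varepsilon'^2\le\varepsilon^2+o(1)$, so the problem with parameters $(r',\varepsilon')$ is no harder. Its value of $\Lambda$ lies in $[\Lambda_0,\Lambda_0+\ln2]$. Theorem 3 gives

$$\frac Q{LT}\ge1-\varepsilon^2-O(\Lambda_0^{-1/5}\ln\Lambda_0)-o(1).$$

The same holds for $Q_{\rm causal}$, because its hypothesis implies $T/L\to\infty$.

All these estimates are uniform in $r$ and $\varepsilon$. Let $\min\{L,T\}\to\infty$ and then $\Lambda_0\to\infty$. □
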